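# A Weighted Reservoir Fed with Its Own Offspring: The Critical Population Size on OneMax

Claude

*Autonomous unpublished manuscript*

Kolonko and Wäsch remarked that weighted reservoir sampling permits a genetic algorithm with a single, continuously evolving population. We determine when this algorithm is efficient on OneMax, with uniform choice of parents, standard bit mutation and random initial strings of length $\ell$.

Let a string with $j$ ones have weight $b^j$ for a fixed $b>1$, and let the reservoir have size $n=\lceil\ell^\nu\rceil$. For $\nu>b/(b-1)$ the optimum is found in polynomial time. For $0<\nu<b/(b-1)$ the time is $\exp(\ell^{\,1-\nu(1-1/b)+o(1)})$. With the unscaled weight $1+j$, the time is exponential for every reservoir size. All statements hold with probability tending to one.

The algorithm is an elitist evolutionary algorithm whose members keep the noisy evaluation they received at birth. We prove the same threshold, with $b=e^\beta$, for every fixed additive noise whose tail is log-concave and decays at a finite exponential rate $\beta$. For Gaussian noise the critical exponent is $\nu=1$, and below it the time is at least $\exp(\Omega(\log^2\ell))$.

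## 1. Introduction

A weighted sample of size $n$ can be drawn from a stream in one pass. Each item receives an exponentially distributed key whose parameter is its weight, and the $n$ items with the smallest keys are kept. This is algorithm WRS of Kolonko and Wäsch [KW06]; see also [ES06].

One motivation of [KW06] was heuristic optimization. If the stream consists of newly produced solutions, selection can take place during production, and generations become unnecessary. The stream is then made from the contents of the reservoir. This feedback is not analyzed in [KW06]. It is not clear that such an algorithm optimizes at all, since each new solution competes with every solution produced before it.

We answer the question for OneMax, the problem of maximizing the number of ones in a string of $\ell$ bits. With weights that grow by a factor $b$ for each additional one, the critical reservoir size is
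$$\ell^{\,b/(b-1)},$$
up to a factor $\ell^{o(1)}$. For $b=2$, a reservoir of size $\ell^{2.01}$ finds the optimum in polynomial time, while one of size $\ell^{1.99}$ needs stretched exponential time. The exponent is the same for every mutation rate $\chi/\ell$ with constant $\chi>0$. Below the threshold we also determine the distance from the optimum at which the algorithm stalls.

The following heuristic explains the exponent. Near the optimum an improvement has probability about $1/\ell$. The best fitness level must therefore multiply by about $\ell$ before it produces the next one. Offspring $i$ levels further back are accepted $b^{-i}$ times as often, so their level multiplies by $\ell^{b^{-i}}$ in the meantime. Altogether a level grows by the factor $\ell^{1+1/b+1/b^2+\cdots}$. If the reservoir cannot hold that many items, copies with lucky keys raise the acceptance threshold faster than the fitness improves.

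On a logarithmic scale, a key is the true objective value plus noise. The algorithm is thus the elitist $(n+1)$ evolutionary algorithm without re-evaluation. Our proofs use only the shape of the tail of the noise. They give the critical population size for Laplace, logistic, exponential and Gaussian noise as well.

Without noise, the $(n+1)$ algorithm needs $O(n\ell+\ell\log\ell)$ steps on OneMax at mutation rate $1/\ell$ [Wit06]. Populations under noise with re-evaluation are studied in [GK16]. Antipov and Doerr [AD25] showed that omitting re-evaluation makes the $(1+1)$ algorithm much more tolerant of bit-flip noise on LeadingOnes. The closest negative results concern a single parent and a random perturbation attached to each string [FKNR22, LSS24]. In a related model, [PSNK15] found a phase transition for a single adaptive walker when the perturbation has an exponential tail. We know of no earlier result that locates a critical population size for selection without re-evaluation.

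Generational algorithms with fitness-proportional selection, and the benefit of scaling the fitness, are analyzed in [NOW09, Cer15, DEL19]. Our picture of a small leading class ahead of a large bulk comes from the traveling waves of population genetics [DF07, DM11]. The use of martingales to control a reservoir under adaptive input follows [BY20].

Section 2 defines the algorithm and states the main theorem. Section 3 describes the contents of the reservoir under feedback. The upper and lower bounds are proved in Sections 4 and 5. The last two sections treat Gaussian noise (Section 6) and unscaled weights (Section 7). Estimates for the mutation operator are proved in Appendix A.

## 2. A Continuously Evolving Population

### 2.1. Algorithm WRS-GA

An item is a string $x\in\{0,1\}^\ell$. Its *level* $|x|$ is its number of ones. A *mutation* flips each bit independently with probability $\chi/\ell$, where $\chi>0$ is fixed. Figure 1 gives the algorithm for a positive weight function $f$. Every item receives its own key, even if it is a copy of its parent.

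```
(Step 1 fills the reservoir:)
FOR t = 1 TO n DO
    draw x uniformly from {0,1}^l
    draw an exp(f(x))-distributed key v and insert (x,v) into Res
ENDFOR
(Step 2 feeds the reservoir with its offspring:)
FOR t = n+1, n+2, ... DO
    choose a member of Res uniformly and let x be a mutation of it
    draw an exp(f(x))-distributed key v and insert (x,v) into Res
    delete the member of Res with the largest key
ENDFOR
```

Figure 1: **Algorithm WRS-GA**

### 2.2. Keys as Noisy Evaluations

Let $f(x)=b^{|x|}$ with $b=e^\beta>1$. A key has the form $v=E/f(x)$ with $E$ standard exponential, so
$$-\beta^{-1}\log v=|x|+\xi,\qquad \mathbf P(\xi>y)=1-\exp(-e^{-\beta y}).\tag{1}$$
We call $|x|+\xi$ the *score* of the item. The reservoir holds the $n$ items with the highest scores so far.

We now allow any i.i.d. noise $\xi$ whose distribution does not depend on $\ell$ and whose tail $G(y):=\mathbf P(\xi>y)$ is **positive and log-concave** on $\mathbb R$. Put
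$$\beta:=\lim_{y\to\infty}\frac{-\log G(y)}{y}\in(0,\infty],\qquad b:=e^\beta .$$
This includes (1) with the same $\beta$: there the derivative of $\log G$ is $-\beta u/(e^u-1)$ with $u=e^{-\beta y}$, which decreases to $-\beta$. Gaussian noise has $\beta=\infty$, and then $1/b:=0$. Since $G$ is continuous, ties have probability zero.

### 2.3. The Threshold

For $0\le\gamma<1$, let $T(\gamma)$ be the index of the first item with fewer than $\ell^\gamma$ zeros, whether or not it stays in the reservoir. Thus $T(0)$ is the optimization time. We write w.h.p. for "with probability tending to one as $\ell\to\infty$".

**Theorem 2.1.** *Fix $\chi>0$, $\nu>0$ and a noise distribution as in Section 2.2. Let $n=\lceil\ell^\nu\rceil$ and*
$$\gamma^*:=1-\nu(1-1/b).$$
*For each fixed $\gamma\in[0,1)$ the following hold w.h.p.*

*(a) If $\gamma>\gamma^*$, then $T(\gamma)\le\ell^{C}$ for a constant $C$.*

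*(b) If $\beta<\infty$ and $\gamma>\max(\gamma^*,0)$, then $T(0)\le\exp(\ell^\gamma)$.*

*(c) If $\beta<\infty$ and $0<\gamma<\gamma^*$, then $T(\gamma)>\exp(\ell^\gamma)$. This remains true for any reservoir size $1\le n\le\lceil\ell^\nu\rceil$.*

For $\gamma^*<0$, part (a) with $\gamma=0$ gives a polynomial optimization time. For $\beta<\infty$ and $\gamma^*>0$, parts (b) and (c) give
$$\frac{\log\log T(0)}{\log\ell}\to\gamma^*\quad\text{in probability.}$$
We do not decide whether the time is polynomial at $\gamma^*=0$, and we do not optimize $C$.

Throughout, $C$ denotes constants that may depend on the fixed parameters. Inequalities are asserted for all sufficiently large $\ell$.

## 3. The Contents of the Reservoir

Let $Q(j,k)$ be the probability that a mutation leads from level $j$ to level $k$. Put
$$c:=e^{-\chi},\qquad \pi_j:=\frac{\ell-j}{\ell\log^2\ell}.$$

**Lemma 3.1.**

*(Q1) $(1-o(1))c\le Q(j,j)\le c+\chi(\ell-j)/\ell$, uniformly in $j$.*

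*(Q2) A mutation changes the level by at least $u$ with probability at most $\chi^u/u!$. In particular, $\sum_jQ(j,k)\le C$.*

*(Q3) For $j<k$, $\ \sum_{i\ge k}Q(j,i)\le(\chi(\ell-k+1)/\ell)^{k-j}$.*

*(Q4) For $j<\ell$ and $i\ge j-\log\ell$, $\ Q(i,j+1)\ge\pi_jQ(i,j)$.*

(The proof is in Appendix A.)

Time $t\ge n$ refers to the state after $t$ items. Let $\theta_t$ be the lowest score in the reservoir; it is nondecreasing in $t$. Let $N_j(t)$ be the number of members at level $j$. Define
$$A_j(t):=\sum_{s\le t}\mathbf P(\text{item $s$ has level }j\mid\text{past}),\qquad a_j(t):=G(\theta_t-j),\qquad m_j(t):=a_j(t)A_j(t).$$
Then $a_j(t)$ is the probability that a new item of level $j$ is accepted, and
$$\Delta A_k(t):=A_k(t+1)-A_k(t)=\frac1n\sum_jN_j(t)Q(j,k).\tag{2}$$
The function $\log G$ is concave with slopes in $[-\beta,0]$. Hence for $j<k$
$$a_j\le a_k\le b^{k-j}a_j,\qquad \frac{a_j(t+1)}{a_j(t)}\le\frac{a_k(t+1)}{a_k(t)}\le1.\tag{3}$$

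The next lemma shows that $m_j$ approximates $N_j$ for an exponentially long time, in spite of the feedback. Put $K:=\log^2\ell$.

**Lemma 3.2.** *Fix $0<\varepsilon<1/10$. W.h.p., for all $n\le t\le e^\ell$ and all intervals $I$ of levels,*
$$(1-\varepsilon)\sum_{j\in I}m_j(t)-K\ \le\ \sum_{j\in I}N_j(t)\ \le\ (1+\varepsilon)\sum_{j\in I}m_j(t)+K.\tag{4}$$

*Proof.* Let $\eta=\varepsilon/3$. For fixed $I$ and $z$, let $Z_t(z)$ count the items up to time $t$ with level in $I$ and score above $z$. Its compensator is $\mu_t(z)=\sum_{j\in I}G(z-j)A_j(t)$. For every real $\lambda$, the process $\exp(\lambda Z_t-(e^\lambda-1)\mu_t)$ is a supermartingale. The maximal inequality with $\lambda=\pm\eta$ shows that, except with probability $2e^{-\eta K/2}$,
$$|Z_t(z)-\mu_t(z)|\le\eta\mu_t(z)+K/2\quad\text{for all }t.\tag{5}$$

Choose $y_i$ with $G(y_i)=(1+\eta)^{-i}$ for $i=1,2,\dots$, until this value is below $e^{-\ell}$. The points $y_i+j$ for $0\le j\le\ell$, together with $\pm\infty$, form a grid of size $O(\ell^2)$. W.h.p. (5) holds for every $I$ and every grid point.

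For consecutive grid points $z<z'$ we have $G(z-j)\le(1+\eta)G(z'-j)+e^{-\ell}$ for all $j$. Thus $\mu_t(z)\le(1+\eta)\mu_t(z')+1$ for $t\le e^\ell$. Enclose $\theta_t$ between two such points. Since $\sum_{j\in I}N_j(t)$ differs from $Z_t(\theta_t)$ by at most one, (4) follows. □

We also use the following *first moment bound*. Suppose events at successive steps have conditional probabilities $p_s$ given the past. Then the probability that one of them occurs at a step $t$ with $\sum_{s\le t}p_s\le y$ is at most $y$. Indeed, the expected number of such occurrences is at most $y$.

## 4. Upper Bounds on the Runtime

Fix $\gamma\in[0,1)$ with $\gamma>\gamma^*$. We can choose constants $1<B<B_1<b$, $\omega>0$ and $0<\varepsilon<1/10$ such that
$$\frac{(1-\gamma)B}{B-1}<\nu-2\omega,\qquad(1+\varepsilon)(1+2\varepsilon)\frac B{B_1}\le1-5\varepsilon.\tag{6}$$
Choose $x_0$ with $G(y+1)\le G(y)/B_1$ for all $y\ge x_0$.

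We consider times up to $t_{\max}$, where $t_{\max}=e^\ell$ if $\beta<\infty$ and $t_{\max}=\ell^{\sqrt{\log\log\ell}}$ otherwise. We assume (4). The arguments are then deterministic until the proof of part (b).

### 4.1. The Upper Levels

Put $M_j:=\sum_{k\ge j}m_k$, $K_1:=\log^3\ell$ and $P_j:=\log(2/\pi_j)$. The numbers $P_j$ increase with $j$. By (2) and (4),
$$3n/4\le M_0(t)\le2n-1,\qquad M_j(t+1)\le M_j(t)+1.\tag{7}$$

**Lemma 4.1.** *For $j<\ell$, $\ M_j+1\le e^{P_j}\max(M_{j+1},1)$.*

*Proof.* Parents below level $j-\log\ell$ contribute at most 1 to $m_j$. If $\beta=\infty$, this follows from (Q2) and the value of $t_{\max}$. If $\beta<\infty$, then (2) and (Q1) give $\sum_{s<t}N_i(s)/n\le2A_i(t)/c$. By (3), (7) and (Q2), the contribution is then at most
$$Cn\sum_{u>\log\ell}\frac{(b\chi)^u}{u!}\le1.$$

Each remaining contribution to $A_j$ is matched by a contribution to $A_{j+1}$ at least $\pi_j$ times as large. For offspring this is (Q4). For initial items the ratio is $(\ell-j)/(j+1)\ge\pi_j$. Hence $m_j\le1+m_{j+1}/\pi_j$, which implies the assertion. □

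Call a level $J<\ell$ *high* if $\ell-J\le\ell e^{-\sqrt{\log\ell}}$, and *low* otherwise. Let $r^*:=\lceil(\log\log\ell)^2\rceil$. Put $r=1$ for high $J$ and $r=r^*$ for low $J$. For low $J$ we have $e^{rP_J}=\ell^{o(1)}$.

Relative to $J$, the levels $j\le J-r$ form the *bulk*. Define
$$\alpha_t:=\frac{c\,a_J(t)}n,\qquad h_t:=\log\frac{a_J(t)}{a_J(t+1)}\ge0,\qquad\Phi_J(t,X):=\sum_{j\le J-r}m_j(t)\exp(B^{j-J}X).$$

If $M_J(t)\ge K/\varepsilon$, then (2), (4) and (Q1) give $\sum_{k\ge J}a_k\Delta A_k\ge(1-3\varepsilon)\alpha_tM_J$. Using (3) and $\alpha_t\le1/n$, we obtain
$$M_J(t+1)\ge M_J(t)\exp\big((1-4\varepsilon)\alpha_t-h_t\big).\tag{8}$$

If $M_{J-r+1}(t+1)\le n/4$, then (3) and (7) give
$$n/2\le\sum_{j\le J-r}m_j(t+1)\le2ne^{-h_t},\qquad\text{and so}\quad e^{-h_t}\ge1/4.\tag{9}$$

### 4.2. The Growth of the Bulk

Call $J$ *submerged* at time $t$ if $\theta_t\ge J+x_0$. In that case
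$$a_k(t)\le B_1^{k-J}a_J(t)\quad\text{for }k\le J.\tag{10}$$

**Lemma 4.2.** *There is a constant $X_0>0$ with the following property. Let $J<\ell$ be submerged at time $t$, let*
$$X_0\le X\le\frac{B}{B-1}P_J+\log\log\ell,$$
*and put $e_k:=\exp(B^{k-J}X)$. Then, at time $t$,*
$$\sum_{k\le J-r}a_k\,\Delta A_k\,e_k\ \le\ (1-5\varepsilon)\alpha_t\sum_{j\le J-r}B^{j-J}m_je_j+\alpha_tE,$$
*where $E:=C(K+M_{J-r+1})\exp(B^{-r}X)$.*

*Proof.* Insert (2). In the bulk use $N_j\le(1+\varepsilon)m_j+K$. Outside the bulk there are at most $2M_{J-r+1}+K$ members. These members and the additive terms $K$ contribute at most $\alpha_tE$, by (10) and the column sums in (Q2).

By (10), it remains to show for $j\le J-r$ that
$$(1+\varepsilon)(B/B_1)^{J-j}\,\Gamma_j\le(1-5\varepsilon)c,\qquad\Gamma_j:=\sum_{k\le J-r}Q(j,k)B_1^{k-j}\frac{e_k}{e_j}.\tag{11}$$
We split $\Gamma_j$ into three parts.

The terms with $k\le j$ sum to at most 1.

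For $j<k\le J-r^*$ we have $e_k\le2$, since $X=O(\log\ell)$. By (Q2) these terms sum to at most $2e^{\chi B_1}$.

Terms with $k=j+u>j$ and $J-r^*<k<J$ occur only for high $J$. For them, (Q3) gives $Q(j,k)\le(e^{-P_J}\log^3\ell)^u$. Moreover,
$$\log\frac{e_k}{e_j}=B^{k-J}(1-B^{-u})X\le\frac uB\Big(1-\frac1B\Big)X\le u\Big(\frac{P_J}B+\log\log\ell\Big).$$
Each such term is at most $\big(B_1e^{-(1-1/B)P_J}\log^4\ell\big)^u$. Since $P_J\ge\sqrt{\log\ell}$, their sum is $o(1)$.

Thus $\Gamma_j\le2+2e^{\chi B_1}$, and there is a constant $r_1$ such that (11) holds whenever $J-j\ge r_1$. This covers all low $J$.

Now let $J$ be high and $1\le J-j<r_1$. The terms with $k>j$ sum to $o(1)$, and $Q(j,j)\le c+o(1)$. The terms with $k<j$ sum to at most $\exp(-(1-1/B)B^{-r_1}X_0)$, which is at most $\varepsilon c$ for a suitable $X_0$. Hence $\Gamma_j\le(1+2\varepsilon)c$, and (11) follows from (6). □

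As a first consequence, the reservoir does not fall back from a level at which it is well represented.

**Lemma 4.3.** *There is a constant $c_1>0$ such that, for $J<\ell$, once $M_J\ge K_1$ we have $M_J\ge c_1K_1$ at all later times up to $t_{\max}$.*

*Proof.* Put $c_1:=G(x_0)e^{-X_0}/16$ and use induction on the later time $t$. Note that $\sum_{k\ge J}A_k\ge K_1$ from the starting time on.

Let $t_0\le t$ be the last time at which $M_J\ge K_1$ or $J$ is not submerged. In both cases $M_J(t_0)\ge G(x_0)K_1$, so we may assume $t_0<t$.

At the times $s\in(t_0,t]$, level $J$ is submerged and $M_J<K_1$. Lemma 4.1 gives $M_{J-r+1}(s)\le\ell^{o(1)}$. By (3) and (9), $M_J(t_0+1)\ge M_J(t_0)/4$.

At these times $Y_s:=\Phi_J(s,X_0)$ lies in $[n/2,\,2ne^{X_0}]$. Lemma 4.2 applies with $E=\ell^{o(1)}\le\varepsilon Y_s$. Together with (3) it gives
$$Y_{s+1}\le Y_s\exp\big((1-4\varepsilon)\alpha_s-h_s\big).$$
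By the induction hypothesis, (8) applies for $s<t$. Therefore $M_J(s)/Y_s$ is nondecreasing on $(t_0,t]$, and
$$M_J(t)\ge M_J(t_0+1)e^{-X_0}/4\ge c_1K_1.\qquad\square$$

### 4.3. The Advance of the Front

*Proof of Theorem 2.1(a).* Let $L:=\ell-\lceil\ell^\gamma\rceil+1$. Define the *front* $J(t)$ as the largest $j$ for which $M_j\ge K_1$ has held at some time up to $t$. By (4), it suffices to show that the front reaches $L$ in polynomial time.

Consider times with $J=J(t)<L$. The quantities $r,\alpha_t,h_t$ now refer to this $J$. Lemmas 4.1 and 4.3 give
$$M_J(t)\ge c_1K_1,\qquad M_J(t)+1\le K_1e^{P_J},\qquad M_{J-r+1}(t)+1\le K_1e^{rP_J}=o(n).\tag{12}$$
So (8) and (9) apply at every step. Our aim is a polynomial lower bound on $a_{J(t)}(t)$.

*The potential.* Put
$$D_j:=\sum_{i\ge0}B^{-i}P_{\min(j+i,\,L-1)},\qquad X_t:=D_J-\log\frac{M_J(t)}{K_1},\qquad\Phi_t:=\Phi_J(t,X_t).$$
For $j<L$ we have $D_j=P_j+D_{j+1}/B$. Also $P_{j+i}\le P_j+\log(1+i)$ for $j+i<\ell$, so $D_j\le\frac B{B-1}P_j+C$. By (12),
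$$D_{J+1}/B\le X_t\le D_J+\log(1/c_1),$$
and hence $X_t$ lies in the range of Lemma 4.2.

The error term of that lemma satisfies $E\le n\ell^{-\omega}$. For low $J$ it is $\ell^{o(1)}$. For high $J$ this follows from (6) and
$$P_J+\frac{D_j}B\le\frac B{B-1}P_{L-1}\le\Big(\frac{(1-\gamma)B}{B-1}+o(1)\Big)\log\ell\quad\text{for all }j.\tag{13}$$

*One step.* Let the front be submerged at time $t$. Keep $J$ fixed for the moment, and put $X':=D_J-\log(M_J(t+1)/K_1)$. By (7), (8) and (12),
$$D_{J+1}/B\le X'\le X_t+h_t-(1-4\varepsilon)\alpha_t .$$
In the bulk, $a_k(t+1)\le e^{-h_t}a_k(t)$ and $B^{k-J}\le1/B$. With $e_k=\exp(B^{k-J}X_t)$ we obtain
$$\Phi_J(t+1,X')\le e^{-(1-1/B)h_t}\sum_{k\le J-r}\Big(m_k\,e^{-(1-4\varepsilon)\alpha_tB^{k-J}}+a_k\Delta A_k\Big)e_k .$$
The exponential inside the bracket is at most $1-(1-5\varepsilon)\alpha_tB^{k-J}$. Lemma 4.2 therefore gives
$$\Phi_J(t+1,X')\le e^{-(1-1/B)h_t}\big(\Phi_t+\alpha_tn\ell^{-\omega}\big).\tag{14}$$

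If the front does not move, the left side is $\Phi_{t+1}$. Suppose it moves to $J'\in(J,L)$ with the same value of $r$. Then $X_{t+1}\le D_{J'}$ and $B^{J-J'}D_{J'}\le D_{J+1}/B\le X'$. So the coefficients of the old bulk levels do not increase. By (12) and (13), the levels that join the bulk add at most
$$K_1\exp(rP_J+B^{-r}D_{J'})\le n\ell^{-\omega}.\tag{15}$$

*A stretch of steps.* A *stretch* is a maximal interval of times at which the front is below $L$, is submerged, and has the same value of $r$. Let $t_0$ be the start of a stretch and $t$ a time in it. Put
$$H:=\sum_{s=t_0}^{t-1}h_s,\qquad\Delta:=J(t)-J(t_0).$$
All potentials in (14) are at least $n/2$, and $\Phi_{t_0}\le n\ell^C$. Taking logarithms in (14) and using (15) yields
$$(1-1/B)H\le C\log\ell+2\ell^{-\omega}\Big(\Delta+\sum_{s=t_0}^{t-1}\alpha_s\Big).$$
Apply (8) and (12) to each of the at most $\Delta+1$ values of the front. This gives
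$$(1-4\varepsilon)\sum_{s=t_0}^{t-1}\alpha_s\le H+2(\Delta+1)\log\ell.$$
The two inequalities imply $H\le C\log\ell+\Delta\log B_1$. By (10), each level gained within the stretch multiplies the acceptance probability of the front by at least $B_1$. Consequently
$$a_{J(t)}(t)\ge a_{J(t_0)}(t_0)\,e^{-H}B_1^\Delta\ge\ell^{-C}a_{J(t_0)}(t_0).\tag{16}$$

*Conclusion.* When the front is not submerged, $a_J\ge G(x_0)$. At time $n$ we have $a_J\ge1/2$, because the bulk has mass at least $n/2$ and $\sum_jA_j(n)=n$. By (9), a single step reduces $a_{J(t)}(t)$ by a factor of at most 4. Finally, $r$ changes only once. So (16), used at most twice in succession, gives $a_{J(t)}(t)\ge\ell^{-C}$ as long as $J(t)<L$.

By (2), (4) and (12), each step then multiplies $\sum_{k\ge J}A_k$ by at least $1+c\,a_J/(2n)\ge1+\ell^{-C}$. This sum lies between 1 and $e^\ell$. The front thus stays at each level for polynomially many steps, and it reaches $L$ in polynomial time, well before $t_{\max}$. □

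*Proof of Theorem 2.1(b).* Apply the preceding proof with some $\gamma'\in(\max(\gamma^*,0),\gamma)$. By Lemma 4.3 and (4), w.h.p. the reservoir contains a string with fewer than $\ell^{\gamma'}$ zeros at all times between $\ell^C$ and $e^\ell$. Whenever it contains such a string, the next item is the optimum with probability at least
$$\frac c{2n}\Big(\frac\chi\ell\Big)^{\ell^{\gamma'}}=\exp(-o(\ell^\gamma)).$$
Hence $\exp(\ell^\gamma)$ steps suffice w.h.p. □

## 5. The Lower Bound on the Runtime

Let $\beta<\infty$, $n\le\lceil\ell^\nu\rceil$ and $0<\gamma<\gamma_1<\gamma^*$. Put
$$d:=\lfloor\ell^{\gamma_1}\rfloor,\qquad p:=\chi(d+1)/\ell,\qquad P:=\log(1/p).$$
For $k\ge\ell-d$, Lemma 3.1 gives
$$Q(k,k)=(1+o(1))c,\qquad Q(j,k)\le p^{k-j}\quad(j<k).\tag{17}$$

Since $\gamma_1<\gamma^*$, we can choose $\rho$ with
$$\max\Big(1,\frac\nu{1-\gamma_1}\Big)<\rho<\frac b{b-1}.$$
Then $\delta:=1-\rho(1-1/b)$ is positive. Choose $0<\varepsilon<\delta/(40\rho)$ so small that
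$$2(n+K)p^{-\varepsilon}\le p^{-(1-5\varepsilon)\rho}.\tag{18}$$
Let $q:=\lceil4\rho/\delta\rceil$, and fix a positive integer $q'$ with $p^{q'-\rho}\le\ell^{-3}$.

We show that an advance by $q$ levels usually raises the threshold by at least $\varepsilon P/\beta$, which is of order $\log\ell$.

Let $J\ge\ell-d$, and let $\sigma<\lfloor e^\ell\rfloor$ be a stopping time at which no member of the reservoir is above level $J$. Put $\bar\theta:=\max(\theta_\sigma,J)$. The *window* starting at $\sigma$ ends at the first time $\sigma'>\sigma$ at which one of the following holds:

- $\theta_{\sigma'}>\bar\theta+\varepsilon P/\beta$;
- some member is above level $J+q$;
- $\sigma'=\lfloor e^\ell\rfloor$.

**Lemma 5.1.** *There are events $\mathcal E$ and $\mathcal E'$ which, given the past at $\sigma$, fail with probabilities $O(p^\varepsilon)$ and $O(\ell^{-2})$, and for which the following holds. If (4) and $\mathcal E$ hold, no item above level $J+q$ is accepted during $(\sigma,\sigma']$. If (4) and $\mathcal E'$ hold, no item above level $J+q+q'$ is accepted during $(\sigma,\sigma']$.*

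*Proof.* Put $\tau:=\sigma'-1$, $\bar a_j:=G(\bar\theta-j)$ and
$$w_j(t):=\bar a_j\big(A_j(t)-A_j(\sigma)\big).$$

*The events.* For $k>J$ and $t\ge\sigma$ we have $a_k(t)\le\bar a_k/G(0)$. For a set $S$ of levels above $J$, let $\mathcal E(S,y)$ be the event that no item with level in $S$ is accepted at a step $t\in(\sigma,\sigma']$ with $\sum_{k\in S}w_k(t)\le y$. By the first moment bound it fails with probability at most $y/G(0)$. Define
$$\mathcal E:=\mathcal E(\{k>J+q\},p^\varepsilon)\cap\bigcap_{J<k\le J+q}\mathcal E(\{k\},p^\varepsilon),\qquad\mathcal E':=\mathcal E(\{k>J+q+q'\},\ell^{-2}).$$
From now on assume (4). The rest of the proof is deterministic.

*Basic estimates.* For $\sigma\le t\le\tau$ we have $\bar a_j\le p^{-\varepsilon}a_j(t)$. By (4) and (18),
$$w_j(t)\le p^{-\varepsilon}m_j(t)\le p^{-(1-5\varepsilon)\rho}.\tag{19}$$
For $k>J$ and $t\le\sigma'$, let $I_k(t)$ be the part of $w_k(t)$ that comes, through (2), from parents at levels other than $k$. By (Q1), $\bar a_j\sum_{s=\sigma}^{t-1}N_j(s)/n\le2w_j(t)/c$. With (17) this gives
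$$I_k(t)\le\frac2c\Big(\sum_{j<k,\ j\le J+q}(bp)^{k-j}w_j(t)+\sum_{k<j\le J+q}w_j(t)\Big).\tag{20}$$
For $k>J+q$ we have $w_k=I_k$. Since $w_j(\sigma')\le w_j(\tau)+1$, (19) and (20) give
$$\sum_{k>J+q+q'}w_k(\sigma')\le Cp^{q'-\rho}\le\ell^{-2}.$$
This proves the assertion about $\mathcal E'$.

*Large levels grow.* For $\sigma\le t\le\tau$ put
$$g_j(t):=\frac{c\,a_j(t)}n,\qquad R_j(t):=\sum_{s=t}^{\tau-1}g_j(s).$$
Suppose $J<k\le J+q$ and $w_k(t)\ge p^{-2\varepsilon}$. For $s\in[t,\tau]$, (19) gives $m_k(s)\ge p^{-\varepsilon}$, which is much larger than $K$. Also $\bar a_kA_k(\sigma)\le m_k(\sigma)\le2K$, because $N_k(\sigma)=0$. By (4) and (17), the contribution of parents at level $k$ to the next increment of $w_k$ satisfies
$$(1-3\varepsilon)g_k(s)w_k(s)\le\frac{\bar a_kQ(k,k)N_k(s)}n\le(1+3\varepsilon)g_k(s)w_k(s).\tag{21}$$
The middle term is at most 1, so $g_k(s)=o(1)$. It follows that $\log w_k(\tau)\ge(1-4\varepsilon)R_k(t)$. Comparing with (19), we find
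$$w_k(t)\ge p^{-2\varepsilon}\quad\Longrightarrow\quad R_k(t)\le\rho P.\tag{22}$$

*An envelope.* Assume $\mathcal E$. For $j\le J+q$ put $\bar R_j:=\min(R_j,\rho P)$ and
$$u_j(t):=p^{-2\rho+\delta(j-J)/2}\,e^{-\bar R_j(t)}.$$
This function is nondecreasing in $t$. We claim that $w_j\le u_j$ on $[\sigma,\tau]$. For $j\le J$ the claim follows from (19).

Let $\Lambda$ be the maximum of 1 and all ratios $w_j(t)/u_j(t)$ with $j\le J+q$ and $\sigma\le t\le\tau$. For $j<k$, (3) gives $b^{j-k}\bar R_k\le\bar R_j\le\bar R_k$. Hence
$$0\le\bar R_k-\bar R_j\le(1-b^{j-k})\rho P\le(k-j)(1-\delta)P.$$
Therefore $(bp)^{k-j}u_j\le(bp^{\delta/2})^{k-j}u_k$ for $j<k$, and $u_j\le p^{\delta(j-k)/2}u_k$ for $j>k$. For $J<k\le J+q$, (20) now yields
$$I_k(t)\le p^{\delta/3}\Lambda u_k(t).\tag{23}$$

Fix such a $k$. Let $t_1$ be the first time in $[\sigma,\tau]$ with $w_k>p^\varepsilon$, and $t_2$ the first with $w_k\ge p^{-2\varepsilon}$. If one of these times does not exist, the steps below that start from it are not needed.

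By $\mathcal E$, level $k$ is empty before $t_1$. So $w_k=I_k$ up to and including $t_1$, and (23) bounds $w_k$ there. It also shows that $\Lambda u_k(t_1)\ge p^{\varepsilon-\delta/3}$. From $t_1$ up to and including $t_2$ we thus have
$$w_k(t)\le p^{-2\varepsilon}+1\le p^{\delta/4}\Lambda u_k(t).$$
For $t\ge t_2$, (21) and (23) give
$$w_k(t)\le2p^{\delta/4}\Lambda u_k(t)+(1+3\varepsilon)\sum_{s=t_2}^{t-1}g_k(s)w_k(s).$$
By (22), $R_k\le\rho P$ from $t_2$ on. In particular $u_k(t)=u_k(s)e^{R_k(s)-R_k(t)}$ for $t_2\le s\le t$. The discrete Gronwall inequality gives
$$w_k(t)\le2p^{\delta/4}\Lambda u_k(t)\big(1+2\rho P\,e^{3\varepsilon\rho P}\big)\le\tfrac12\Lambda u_k(t),$$
since $3\varepsilon\rho<\delta/4$.

All ratios with $k>J$ are thus at most $\Lambda/2$, and the others are at most 1. This forces $\Lambda=1$ and proves the claim.

*The end of the window.* Since $\delta q/2\ge2\rho$, the claim gives $w_j(\tau)\le p^{-\delta(J+q-j)/2}$ for $j\le J+q$. By (20),
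$$\sum_{k>J+q}w_k(\sigma')\le Cp\le p^\varepsilon.$$
On $\mathcal E$, no item above level $J+q$ is therefore accepted. □

*Proof of Theorem 2.1(c).* Put $W:=\lfloor d/(2(q+q'))\rfloor$ and $J_i:=\ell-d+i(q+q')$. W.h.p. all initial items have level at most $J_0$.

Starting from $\sigma_0=n$, run $W$ consecutive windows, the one from $\sigma_i$ to $\sigma_{i+1}$ with $J=J_i$. Stop early if time $\lfloor e^\ell\rfloor$ is reached or if the reservoir is above $J_i$ at time $\sigma_i$.

W.h.p. (4) and all the events $\mathcal E'$ hold. Then the second reason for stopping does not occur, and the reservoir stays at levels at most $J_W\le\ell-d/2$ throughout the windows. By Markov's inequality, w.h.p. $\mathcal E$ fails in at most $W/2$ windows.

Suppose that $\sigma_W<\lfloor e^\ell\rfloor$, and put $z_i:=\theta_{\sigma_i}-J_i$. Every window satisfies $z_{i+1}\ge z_i-q-q'$. A window in which $\mathcal E$ holds satisfies
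$$z_{i+1}\ge\max(z_i,0)+\varepsilon P/\beta-q-q'.$$
Hence
$$z_W\ge\frac{W\varepsilon P}{2\beta}-W(q+q')\ge d.$$
At time $\sigma_W$ every member of the reservoir then has noise at least $d$. But $G(d)\le e^{-\beta d/2}$, so w.h.p. none of the first $\exp(\ell^\gamma)$ items has such noise.

W.h.p. the windows therefore cover the first $\exp(\ell^\gamma)$ steps, and all parents in these steps have at least $d/2$ zeros. By (Q2), w.h.p. none of these mutations changes the level by $d/4$ or more. As $d/4\ge\ell^\gamma$, we obtain $T(\gamma)>\exp(\ell^\gamma)$. □

## 6. Gaussian Noise

For Gaussian noise $\gamma^*=1-\nu$, so Theorem 2.1(a) gives a polynomial optimization time for every $\nu>1$. The next theorem shows that both this exponent and the distance in part (a) are sharp.

**Theorem 6.1.** *Let the noise be centered Gaussian with fixed variance $s^2>0$. Let $n\le\lceil\ell^\nu\rceil$ with $0<\nu<1$, and let $0\le\gamma<1-\nu$. There is a constant $\lambda'>0$ such that w.h.p. $T(\gamma)>\exp(\lambda'\log^2\ell)$.*

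*Proof.* Choose $\gamma_1\in(\gamma,1-\nu)$, define $d$ and $p$ as in Section 5, and put $J:=\ell-d$. For some $\eta>0$ we have $np\le\ell^{-3\eta}$. Set
$$\lambda:=\frac{\eta s^2}3,\qquad x:=\lambda\log\ell,\qquad\lambda':=\min\Big(\frac{\lambda^2}{4s^2},\frac{\lambda(1-\gamma_1)}2\Big),\qquad t^*:=e^{\lambda'\log^2\ell}.$$
W.h.p. (4) holds with $\varepsilon=1/20$, the initial levels are at most $J$, and the first $t^*$ noise values are below $x$. Assume this.

Until an item above $J$ is accepted, we have $\theta_t\le J+x$. We bound the sum of the conditional probabilities of such an acceptance, up to the first one or up to time $t^*$.

Parents below level $J-x$ contribute at most $t^*p^x=o(1)$, by (Q3).

On $(-\infty,2x]$ the Gaussian hazard rate is at most $2x/s^2+1/s\le\eta\log\ell$. Hence $a_k\le\ell^{\eta(k-j)}a_j$ for $J-x\le j\le J<k$. Further, $N_j/n\le2\Delta A_j/c$ by (2), and $a_j\le C(n+K)/(1+A_j)$ by (4). Since $\Delta A_j\le1$,
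$$\sum_{t<t^*}\frac{a_j(t)N_j(t)}n\le C(n+K)\log t^*.$$
The parents at levels $J-x\le j\le J$ thus contribute at most
$$C(n+K)\log t^*\sum_{j\le J<k}(\ell^\eta p)^{k-j}=o(1).$$

By the first moment bound, w.h.p. no item above $J$ is accepted up to time $t^*$. By (Q2), w.h.p. no mutation in this period gains $d/2$ levels. □

## 7. Weights without Exponential Scaling

If the weights vary only by a constant factor among the typical strings, no reservoir size helps. The next theorem applies, for instance, to $f(x)=1+|x|$ and to any fixed power of it. The function $f$ need not depend on the level alone.

**Theorem 7.1.** *Let $\mathcal B:=\{x:\ell/4\le|x|\le3\ell/4\}$, and let $f>0$ satisfy $\max_{\mathcal B}f\le R\min_{\mathcal B}f$ for a constant $R$. There is a constant $c_0=c_0(R,\chi)>0$ such that, for every $n$, w.h.p. the first $e^{c_0\ell}$ items of WRS-GA lie in $\mathcal B$.*

*Proof.* Scale $f$ so that $1\le f\le R$ on $\mathcal B$. Put $t^*:=e^{c_0\ell}$ and $\psi(x):=2\cosh(|x|-\ell/2)$. Outside $\mathcal B$ we have $\psi\ge e^{\ell/4}$. A uniform string has $\mathbf E\psi\le2e^{\ell/8}$. A mutation multiplies the expectation of $\psi$ by at most $\mu:=e^{\chi(e-1)}$. For $c_0<1/8$, Markov's inequality settles the initial items, so we may assume $n<t^*$.

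Write the keys as $E_t/f$ with independent standard exponentials $E_t$. Let $\zeta_t$ be the $n$-th smallest of $E_1,\dots,E_t$, and let $\iota_t$ be the indicator of $E_{t+1}\le R\zeta_t$. If the first $t+1$ items lie in $\mathcal B$, then item $t+1$ can be accepted only if $\iota_t=1$.

We first bound $\sum_{t<t^*}\iota_t$. Stage 0 consists of the times with $\zeta_t>1/2$. Stage $i\ge1$ consists of those with $2^{-i-1}<\zeta_t\le2^{-i}$. Call a step of stage $i$ a *trial* if $i=0$ or $E_{t+1}\le R2^{-i}$, and a *success* if $E_{t+1}\le2^{-i-1}$.

Every step with $\iota_t=1$ is a trial. Each trial is a success with conditional probability at least $1/(3R)$, and each stage contains at most $n$ successes. W.h.p. all $E_t$ with $t\le t^*$ exceed $(t^*)^{-2}$, so there are at most $3\log t^*$ stages. By the law of large numbers, w.h.p.
$$\sum_{t<t^*}\iota_t\le10Rn\log t^*.$$

Condition on a sequence $(E_t)$ with this property. Let $Z_t$ be the sum of $\psi$ over the reservoir if the first $t$ items lie in $\mathcal B$, and 0 otherwise. Then $\mathbf EZ_{t+1}\le(1+\mu\iota_t/n)\mathbf EZ_t$, and so
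$$\mathbf EZ_t\le2ne^{\ell/8}(t^*)^{10R\mu}.$$
Item $t+1$ is the first one outside $\mathcal B$ with probability at most $\mu e^{-\ell/4}\mathbf EZ_t/n$. The sum over $t<t^*$ tends to zero for $c_0=1/(16(10R\mu+1))$. □

## APPENDIX

## A. MUTATION PROBABILITIES

*Proof of Lemma 3.1.* Let $\kappa:=\chi/\ell$. For a parent at level $i$, let $U$ and $U'$ be the numbers of flipped zeros and flipped ones. They are independent and binomial with parameters $(\ell-i,\kappa)$ and $(i,\kappa)$.

(Q1) No bit flips with probability $(1-\kappa)^\ell$, which is at most $c$ and tends to $c$. Any other way of keeping the level requires $U\ge1$.

(Q2) We have $\mathbf P(U+U'\ge u)\le\binom\ell u\kappa^u\le\chi^u/u!$.

(Q3) Let the parent have level $j$, and put $u=k-j$. Then
$$\mathbf P(U\ge u)\le\binom{\ell-k+u}u\kappa^u\le\big((\ell-k+1)\kappa\big)^u.$$

(Q4) Split $Q(i,j)=Q^0+Q^+$ according to whether $U'=0$ or $U'\ge1$. If $Q^0>0$, then $j\ge i$, and increasing $U$ by one shows that
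$$Q(i,j+1)\ge Q^0\,\frac{(\ell-j)\kappa}{j-i+1}.$$
For $1\le v\le i$ we have $\mathbf P(U'=v-1)\ge\mathbf P(U'=v)(1-\kappa)/\chi$. Decreasing $U'$ by one therefore gives $Q(i,j+1)\ge Q^+(1-\kappa)/\chi$. When $j-i\le\log\ell$, both factors are at least $2\pi_j$. Averaging the two inequalities proves the assertion. □

## References

[AD25] D. Antipov and B. Doerr. Evolutionary algorithms are significantly more robust to noise when they ignore it. In *Proc. IJCAI*, 2025.

[BY20] O. Ben-Eliezer and E. Yogev. The adversarial robustness of sampling. In *Proc. PODS*, 2020.

[Cer15] R. Cerf. The quasispecies regime for the simple genetic algorithm with roulette-wheel selection. arXiv:1506.09081, 2015.

[DEL19] D.-C. Dang, A. Eremeev and P. K. Lehre. Runtime analysis of fitness-proportionate selection on linear functions. arXiv preprint, 2019.

[DF07] M. M. Desai and D. S. Fisher. Beneficial mutation–selection balance and the effect of linkage on positive selection. *Genetics*, 176:1759–1798, 2007.

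[DM11] R. Durrett and J. Mayberry. Traveling waves of selective sweeps. *Annals of Applied Probability*, 21:699–744, 2011.

[ES06] P. S. Efraimidis and P. G. Spirakis. Weighted random sampling with a reservoir. *Information Processing Letters*, 97:181–185, 2006.

[FKNR22] T. Friedrich, T. Kötzing, F. Neumann and A. Radhakrishnan. Theoretical study of optimizing rugged landscapes with the cGA. In *Proc. PPSN*, 2022.

[GK16] C. Gießen and T. Kötzing. Robustness of populations in stochastic environments. *Algorithmica*, 75:462–489, 2016.

[KW06] M. Kolonko and D. Wäsch. Sequential reservoir sampling with a nonuniform distribution. *ACM Transactions on Mathematical Software*, 32:257–273, 2006. Preprint of November 2004.

[LSS24] J. Lengler, L. Schiller and O. Sieberling. Plus strategies are exponentially slower for planted optima of random height. In *Proc. GECCO*, 2024.

[NOW09] F. Neumann, P. S. Oliveto and C. Witt. Theoretical analysis of fitness-proportional selection: landscapes and efficiency. In *Proc. GECCO*, 2009.

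[PSNK15] S.-C. Park, I. G. Szendro, J. Neidhart and J. Krug. Phase transition in random adaptive walks on correlated fitness landscapes. *Physical Review E*, 91:042707, 2015.

[Wit06] C. Witt. Runtime analysis of the $(\mu+1)$ EA on simple pseudo-Boolean functions. *Evolutionary Computation*, 14:65–86, 2006.
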